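# How Fast May a Shape Move? Šverák's Theorem and Finite Elements in 2D Parabolic Optimal Design

Claude

*Autonomous unpublished manuscript*

**Summary.** We study optimal design for the 2D heat equation with Dirichlet conditions when the domain changes with time. At each instant the domain has a bounded number of holes. It moves with a prescribed modulus of continuity $\omega$ for the complementary Hausdorff distance, where $\omega(t)/\sqrt t$ is non-increasing. No boundary regularity is assumed. For domains without holes, or with holes of diameter bounded below, we prove that
$$\int_0^1\frac{dt}{\sqrt t\,\omega(t)}=\infty$$
is necessary and sufficient for each of the following to hold for all data: uniqueness of weak solutions, their continuity with respect to the motion, existence of optimal motions for every continuous cost, and convergence of the finite element states. Under this condition, discrete optimal motions accumulate only at optimal motions, with no relation between mesh size and time step. When holes may shrink to points, we show that the admissible Hölder exponents start exactly at $1/2$.

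## 1 Introduction

We study a design problem for the heat equation in which the domain is a time-dependent control. For domains at rest, Cea and Zuazua [6] proved that limits of finite element optimal shapes are optimal. Following the elliptic analysis in [7], they worked in Šverák's class [13], where only the number of holes is constrained. Their scheme still makes sense if triangles are added and removed at every time step. How fast may the shape then move before the theory breaks down?

The setting is the following.

- $\mathcal C\subset\mathbf R^2$ is the interior of a simple polygon. For an open set $\Omega\subset\mathcal C$ we put $d_\Omega(x)=\operatorname{dist}(x,\mathbf R^2\setminus\Omega)$. The complementary Hausdorff distance is $d_{H^c}(\Omega_1,\Omega_2)=\|d_{\Omega_1}-d_{\Omega_2}\|_\infty$.
- $\mathcal O^N$ is the class of those $\Omega$ whose complement has at most $N$ components. The bounded components are the *holes*. For $\varrho\ge0$, $\mathcal O^N_\varrho$ is the subclass in which every hole has diameter at least $\varrho$. Thus $\mathcal O^N_0=\mathcal O^N$ and $\mathcal O^1_\varrho=\mathcal O^1$.
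- $\omega$ is continuous and increasing on $[0,\infty)$, $\omega(0)=0$, and $\omega(t)/\sqrt t$ is non-increasing. In particular $\omega$ is subadditive, and locally Lipschitz on $(0,\infty)$.
- Given $\Omega_0\in\mathcal O^N_\varrho$, the set $\mathcal M$ of *motions* consists of the maps $\Omega:[0,T]\to\mathcal O^N_\varrho$ such that
$$\Omega(0)=\Omega_0,\qquad d_{H^c}(\Omega(t),\Omega(s))\le\omega(|t-s|).\tag{1}$$
We write $d(x,t)=d_{\Omega(t)}(x)$. Convergence of motions means uniform convergence of $d$.
- The data are $f\in L^2(\mathcal C\times(0,T))$ and $\psi_0\in L^2(\Omega_0)$. Functions are always extended by zero. A *weak solution* is a function $u\in L^2(0,T;H^1_0(\mathcal C))$, with $u(t)\in H_0^1(\Omega(t))$ for a.e. $t$, such that
$$\int_0^T\!\!\int(-u\varphi_t+\nabla u\cdot\nabla\varphi-f\varphi)\,dx\,dt=\int\psi_0\,\varphi(0)\,dx\tag{2}$$
for all smooth $\varphi$ with compact support in $\{d>0\}$ and $\varphi(T)=0$.
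- The cost is $J(\Omega)=\Phi(d,u)$, where $\Phi$ is continuous on $L^\infty(\mathcal C\times(0,T))\times L^2(0,T;H_0^1(\mathcal C))$. This includes the integral functionals of $u$ and $\nabla u$ treated in [6].

The continuous design problem reads
$$\text{To find }\Omega^*\in\mathcal M\text{ such that }J(\Omega^*)=\mathcal I:=\inf_{\mathcal M}J.\tag{3}$$

We discretize it as follows.

- $(\mathcal T_h)$ is a shape-regular family of triangulations of $\mathcal C$ with maximal diameter $h$, and $\Delta t=T/M$.
- A *discrete motion* is a sequence $\Omega^0,\dots,\Omega^M\in\mathcal O^N_\varrho$ of interiors of unions of triangles, with
$$d_{H^c}(\Omega^0,\Omega_0)\le h,\qquad d_{H^c}(\Omega^k,\Omega^l)\le\omega(|k-l|\Delta t)+h.$$
- $X_h^k$ is the space of P1 functions vanishing outside $\Omega^k$. Starting from $u^0=\psi_0$, we define $u^k\in X_h^k$ by
$$\Big(\frac{u^k-u^{k-1}}{\Delta t},\varphi\Big)+(\nabla u^k,\nabla\varphi)=(f^k,\varphi)\qquad\forall\varphi\in X_h^k.\tag{4}$$
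Here $(\cdot,\cdot)$ is the product of $L^2(\mathcal C)$ and $f^k$ is the mean of $f$ over $((k-1)\Delta t,k\Delta t]$. On that interval we set $u_{h,\Delta t}=u^k$ and $d_{h,\Delta t}=d_{\Omega^k}$.

The discrete problem is to minimize $\Phi(d_{h,\Delta t},u_{h,\Delta t})$ over the finite set of discrete motions. Its minimum is denoted by $\mathcal I_h^{\Delta t}$.

The answer to our question is the condition
$$\int_0^1\frac{dt}{\sqrt t\,\omega(t)}=\infty.\tag{5}$$
We prove uniqueness, the energy identity, Šverák's continuity theorem and the convergence of the discrete design problems under either of two assumptions:

**(A)** $\varrho>0$, which is no restriction when $N=1$, and (5) holds.

**(B)** $\varrho=0$ and $\omega(t)=L\sqrt t$ for some $L>0$.

Conversely, if (5) fails, then uniqueness, continuity, existence of optimal motions and convergence of the scheme all fail for suitable data, already for $N=1$. For example, when $\varrho>0$, a modulus equal to $L\sqrt t\,\log^a(1/t)$ near zero is admissible exactly when $a\le1$.

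Weak solutions in non-cylindrical domains go back to Lions [10]. Their uniqueness has been obtained under monotonicity, one-sided bounds on the speed, or regularity of the lateral boundary (see [2], [3], [5], [12]). Topological transitions of smooth level sets were recently treated in [11]. Optimal design for smooth moving domains is studied in [4], and for Šverák domains at rest over long horizons in [14]. As far as we know, no necessary and sufficient condition on the modulus was available.

The usual way to prove uniqueness is to cut off the solution near the boundary and apply Hardy's inequality. That argument needs $\int_0^1\omega^{-2}dt=\infty$, that is, $a\le1/2$. We reach (5) with two further ingredients. The first is an oscillation estimate for non-negative subsolutions. It shows that a heat source loses energy when it is pushed towards the boundary. The second is an iteration in which the diffusivity of an auxiliary equation doubles at each step.

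Section 2 collects compactness properties. Section 3 contains the oscillation estimate, and Section 4 the proof of uniqueness. Section 5 deals with the convergence of discrete optimal motions. Section 6 shows that (5) is necessary, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Hausdorff convergence

**Lemma 1.** ([13]) *The class $\mathcal O^N$ is $H^c$-compact. If $\Omega_n\to\Omega$ in $\mathcal O^N$, the orthogonal projections of $H_0^1(\mathcal C)$ onto $H_0^1(\Omega_n)$ converge strongly to the projection onto $H^1_0(\Omega)$.*

**Lemma 2.** *The set $\mathcal M$ is compact. Any sequence of discrete motions with $h,\Delta t\to0$ has a subsequence converging to an element of $\mathcal M$. Every element of $\mathcal M$ is a limit of discrete motions as $h,\Delta t\to0$.*

*Proof (of Lemma 2).* A Hausdorff limit of continua of diameter at least $\varrho$ is again such a continuum. Hence $\mathcal O^N_\varrho$ is closed, and the first two assertions follow from the Arzelà–Ascoli argument.

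For the third, obtain $\Omega^k$ by removing from $\mathcal C$ all closed triangles that meet the complement of $\Omega(k\Delta t)$. Each component of the new complement contains a component of the old one, so $\Omega^k\in\mathcal O^N_\varrho$. Moreover $0\le d(\cdot,k\Delta t)-d_{\Omega^k}\le h$. $\square$

### 2.2 Weak limits of the states

The next lemma does not require (5).

**Lemma 3.** *Let discrete motions converge to $\Omega\in\mathcal M$ as $h,\Delta t\to0$. Their states $u_n$ satisfy*
$$\tfrac12\|u_n(T)\|_{L^2}^2+\int_0^T\!\!\int|\nabla u_n|^2\le\tfrac12\|\psi_0\|_{L^2}^2+\int_0^T\!\!\int fu_n.\tag{6}$$
*Along a subsequence, $u_n\rightharpoonup u$ in $L^2(0,T;H^1_0(\mathcal C))$ and $u_n(T)\rightharpoonup y$ in $L^2(\mathcal C)$. The function $u$ is a weak solution for $\Omega$. Moreover, (2) holds without the restriction $\varphi(T)=0$ once $(y,\varphi(T))$ is added to its left side.*

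*The same conclusions hold if $u_n\in C([0,T];L^2)$ are weak solutions satisfying (6) for motions $\Omega_n\to\Omega$.*

*Proof (of Lemma 3).* Taking $\varphi=u^k$ in (4) gives (6), and hence the weak limits.

Let $\Pi_n$ and $\Pi$ be the orthogonal projections of $L^2(0,T;H_0^1(\mathcal C))$ obtained by applying those of Lemma 1 at each time. By dominated convergence, $\Pi_n\to\Pi$ strongly. Thus $u_n=\Pi_nu_n$ implies $u=\Pi u$.

Let $\varphi$ be smooth with compact support in $\{d>0\}$. For large $n$, the nodal interpolant $\varphi^k$ of $\varphi(k\Delta t)$ belongs to $X_h^k$. We insert it in (4) and use
$$\sum_{k=1}^M(u^k-u^{k-1},\varphi^k)=(u^M,\varphi^M)-(\psi_0,\varphi^1)-\sum_{k=1}^{M-1}(u^k,\varphi^{k+1}-\varphi^k).$$
The functions $\varphi^k$, $\nabla\varphi^k$ and $(\varphi^{k+1}-\varphi^k)/\Delta t$ approximate $\varphi$, $\nabla\varphi$ and $\varphi_t$ uniformly, whatever the ratio of $h$ to $\Delta t$. So we may pass to the limit. For continuous motions one uses $\varphi$ itself. $\square$

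*Remark 1.* In particular, weak solutions always exist. The same proof works with $H_0^1(\Omega(k\Delta t))$ in place of $X_h^k$. If $f=0$ and $0\le\psi_0\le1$, it then produces a weak solution with $0\le u\le1$.

## 3 An oscillation estimate for subsolutions

In Sections 3 and 4, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbf R^2\times\mathbf R)$. The operators $\nabla$, $\Delta$ and $P_s=e^{s\Delta}$ act on $x\in\mathbf R^2$. Until the end of Section 4.1, $C$ denotes absolute constants. For $k\ge0$ we put
$$\tau_k=2^{-k},\qquad r_k=\sqrt{\tau_k},\qquad A_kv(t)=\frac1{\tau_k}\int_t^{t+\tau_k}P_{\tau_k}v(s)\,ds.$$

Let $S_\ell$ be the union of the circle $|y|=\ell$ and one of its radii. It is connected, contains $0$, and has length less than $8\ell$. For $v$ continuous in $x$, define
$$\delta_\ell v(x,t)=v(x,t)-\min_{y\in S_\ell}v(x+y,t)\ge0.$$
The operator $\delta_\ell$ is subadditive, and $\delta_\ell A_kv\le A_k\delta_\ell v$. Integrating $|\nabla v|$ along $x+S_\ell$ gives
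$$\|\delta_\ell v\|\le8\ell\|\nabla v\|,\qquad\big\|\max_{y\in S_\ell}|v(\cdot+y)|\big\|_{L^1}\le\|v\|_{L^1}+8\ell\|\nabla v\|_{L^1}.\tag{7}$$
Use the first inequality if $\ell\|\nabla v\|\le\|v\|$, and otherwise apply the second to $v^2$. This yields
$$\|\delta_\ell v\|^2\le C\ell\,\|v\|\,\|\nabla v\|.\tag{8}$$

**Proposition 1.** *Let $p\in L^2(\mathbf R;H^1(\mathbf R^2))$ and $g\in L^2(\mathbf R^3)$ be non-negative and vanish for large $|x|$. Assume that $\mu=g-p_t+\Delta p$ is a non-negative measure, and set*
$$E=\|\nabla p\|^2+\langle g,p\rangle+\|g\|^2.$$

*(i) For every $k\ge0$, $\ \tau_k\|A_k\mu\|^2\le CE$.*

*(ii) There are functions $F_k$, continuous in $x$, and numbers $\varepsilon_k\ge0$ such that, for all $n,k\ge0$ and $0<\ell\le1$,*
$$A_nP_{\tau_n}p=\sum_{k=0}^nA_kF_k,\qquad\|\delta_\ell F_k\|^2\le\ell\,r_k\,\varepsilon_k,\qquad\sum_k\varepsilon_k\le CE.$$

The point is the factor $\ell r_k$. For $\ell\gg r_k$ it is much smaller than the factor $\ell^2$ given by (7).

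*Proof (of Proposition 1).* At level $k$, a superscript $+$ denotes the shift $t\mapsto t+\tau_k$. Put
$$a_k=\tau_kA_k\mu=P_{\tau_k}(p-p^+)+\tau_kA_k(\Delta p+g),\qquad b_k=a_k+a_k^+.\tag{9}$$
Thus $a_k(t)\ge0$ is the heat lost during $[t,t+\tau_k)$, smoothed at scale $r_k$, and $a_{k-1}=P_{\tau_k}b_k$. Define
$$m_k=\frac{\|a_k\|^2}{\tau_k},\qquad e_k=\frac{\langle a_k,a_k^+\rangle}{\tau_k},\qquad q_k=\|\nabla a_k\|^2,\qquad D_k=\sup_{0<\ell\le1}\frac{\|\delta_\ell a_k\|}{\sqrt{\ell r_k}}.$$

*Step 1: balance between scales.* Let $p^s=p(\cdot,\cdot+s)$, and similarly for $g$. Put $Y=\sup_{0\le s\le1}\|p^s-p\|$. Since $p\ge0$ and $p_t\le\Delta p+g$, for $0\le s\le1$ we have
$$\tfrac12\|p^s-p\|^2=\langle p^s,p^s-p\rangle\le\int_0^s\langle p^s,\Delta p^\sigma+g^\sigma\rangle\,d\sigma\le\|\nabla p\|^2+\langle p,g\rangle+Y\|g\|.$$
Hence $Y^2\le CE$, and (9) gives $m_0\le CE$.

Next, $\|b_k\|^2=2\tau_k(m_k+e_k)$ and
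$$\|b_k\|^2-\|P_{\tau_k}b_k\|^2\le2\tau_k\|\nabla b_k\|^2\le8\tau_kq_k.$$
Therefore $m_k+e_k\le m_{k-1}+4q_k$. With $\Sigma_n=q_0+\dots+q_n$, we obtain
$$m_n+\sum_{k=1}^ne_k\le CE+4\Sigma_n.\tag{10}$$

*Step 2: a recursion for $D_k$.* If $a,b\ge0$ are continuous on a compact connected set, then
$$\min(a+b)\le\min a+\min b+2\max\sqrt{ab}.$$
Indeed, if $a=b$ at some point, evaluate $a+b$ there. Otherwise we may assume $b<a$ everywhere, and we evaluate at a minimum point of $a$. Consequently
$$\delta_\ell a_k+\delta_\ell a_k^+\le\delta_\ell a_{k-1}+\delta_\ell(b_k-a_{k-1})+2\kappa,\qquad\kappa^2=\max_{y\in S_\ell}(a_ka_k^+)(\cdot+y).\tag{11}$$
Both terms on the left are non-negative, so the norm of their sum is at least $\sqrt2\,\|\delta_\ell a_k\|$.

We have $\|b_k-a_{k-1}\|\le r_k\|\nabla b_k\|$ and $\|\nabla(b_k-a_{k-1})\|\le\|\nabla b_k\|$. By (8),
$$\|\delta_\ell(b_k-a_{k-1})\|^2\le C\ell r_kq_k.$$

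The product of two translates of the heat kernel at time $\tau_k$ is a positive multiple of a translate of the kernel at time $\tau_k/2$. Hence $\|\nabla(a_ka_k^+)\|_{L^1}\le Cr_k^{-1}\|a_ka_k^+\|_{L^1}$. By (7), $\|\kappa\|^2\le C\ell r_ke_k$ when $\ell\ge r_k$.

When $\ell\le r_k$ we do not need (11), since (7) gives $\|\delta_\ell a_k\|^2\le64\,\ell r_kq_k$. Altogether,
$$D_0\le8\sqrt{q_0},\qquad D_k\le2^{-1/4}D_{k-1}+C\sqrt{q_k+e_k}.$$
Young's inequality for sequences and (10) now give
$$\sum_{k=0}^nD_k^2\le C(E+\Sigma_n).\tag{12}$$

*Step 3: the bound on $\Sigma_n$.* We take Fourier transforms in $(x,t)$. Let $\xi$ be the spatial frequency and $z_k=\tau_k|\xi|^2$. By (9),
$$|\xi|^2|\hat a_k|^2\le C\big(e^{-z_k}|\xi|^2|\hat p|^2+\tau_k|\hat g|^2\big).$$
In particular $q_k\le CE$ for each $k$. Fix an integer $\nu\ge1$. The terms with $k<\nu$, together with the frequencies $z_k>2^{-\nu}$ of the other terms, contribute at most $C\nu E$ to $\Sigma_n$.

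For $k\ge\nu$ take $\ell=2^{\nu/2}r_k\le1$. If $|y|=\ell$, then $\pm y\in S_\ell$, so that $\|a_k(\cdot+y)-a_k\|\le2\|\delta_\ell a_k\|$. Apply this to two orthogonal vectors $y$. The remaining frequencies $|\xi|\le1/\ell$ then contribute to $q_k$ at most
$$C\ell^{-2}\|\delta_\ell a_k\|^2\le C2^{-\nu/2}D_k^2.$$
By (12), $\Sigma_n\le C\nu E+C2^{-\nu/2}(E+\Sigma_n)$. Choosing $\nu$ large gives $\Sigma_n\le CE$. Now (10) proves (i), and (12) gives $\sum D_k^2\le CE$.

*Step 4: the decomposition.* Take $F_0=P_1p$, which is estimated by (7). For $k\ge1$ take
$$F_k=P_{\tau_k}p-\tfrac12P_{3\tau_k}(p+p^+).$$
Then $A_kF_k=A_kP_{\tau_k}p-A_{k-1}P_{\tau_{k-1}}p$. By (9), $F_k=\frac12a_k+R_k$, where
$$R_k=\tfrac12(P_{\tau_k}-P_{3\tau_k})(p+p^+)-\tfrac12\tau_kA_k(\Delta p+g).$$
Since $|\hat R_k|\le Ce^{-z_k}(z_k|\hat p|+\tau_k|\hat g|)$, we have
$$\sum_k\big(\tau_k^{-1}\|R_k\|^2+\|\nabla R_k\|^2\big)\le CE.$$
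By (8), assertion (ii) holds with $\varepsilon_k=C(D_k^2+\tau_k^{-1}\|R_k\|^2+\|\nabla R_k\|^2)$ for $k\ge1$. $\square$

Step 2 is in the spirit of the Modica–Mortola bound for phase transitions: one density cannot replace another along a curve without an overlap or a gap between them.

## 4 Uniqueness and the energy identity

We extend the motion to $t\in\mathbf R$ by even reflections at $0$ and $T$. Then
$$|d(x,t)-d(y,s)|\le|x-y|+\omega(|t-s|)\quad\text{on }\mathbf R^3.$$
Let $Q=\{d>0\}$ and $K(t)=\mathbf R^2\setminus\Omega(t)$. Let $\mathcal V$ be the space of $v\in L^2(\mathbf R;H_0^1(\mathcal C))$ with $v(t)\in H_0^1(\Omega(t))$ for a.e. $t$, normed by $\|\nabla v\|$.

**Proposition 2.** *Assume (A) or (B). If $u\in\mathcal V$ satisfies $u_t+\Delta u=0$ in $Q$, then $u=0$. By time reversal, the same holds for $u_t-\Delta u=0$.*

### 4.1 Pushing a source towards the boundary

In Sections 4.1 and 4.2 we assume (A). Put
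$$\omega_j=\omega(\tau_j),\qquad\gamma_j=r_j/\omega_j.$$
The sequence $\gamma_j$ is non-increasing, and (5) says that $\sum\gamma_j=\infty$. Multiplying $\omega$ by a constant, we may assume $\gamma_j\le1$.

The geometry enters only through the following fact:
$$d(x,t)\le\ell<\varrho/2\quad\Longrightarrow\quad(x+S_\ell)\cap K(t)\ne\emptyset.\tag{13}$$
It holds because no component of $K(t)$ fits inside a disc of radius $\ell$. Integration along $x+S_\ell$ then gives
$$\|v\|_{L^2(\{d\le\ell\})}\le8\ell\|\nabla v\|\qquad(v\in\mathcal V,\ \ell<\varrho/2).\tag{14}$$

We use auxiliary problems on a staircase domain inside $Q$. Given a small $\epsilon>0$, choose $s>0$ with $\omega(s)\le\epsilon$. Consider the cylinders
$$\{x:d(x,ns)>2\epsilon\}\times(ns,(n+1)s],\qquad n\in\mathbf Z.$$
Their union lies between $\{d>3\epsilon\}$ and $\{d>\epsilon\}$. For $\lambda\ge1$, $g\in L^2(\mathbf R^3)$ and bounded $V\ge0$, we solve
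$$p_t-\lambda\Delta p+Vp=g\tag{15}$$
in each cylinder with Dirichlet conditions. The initial value in a cylinder is the restriction of the final value in the preceding one. There is a unique such $p\in L^2(\mathbf R;H_0^1(\mathcal C))$, and
$$\lambda\|\nabla p\|^2+\langle Vp,p\rangle\le\langle g,p\rangle.\tag{16}$$
If $g\ge0$, then $p\ge0$. In that case $p_t-\lambda\Delta p\le g$ in $\mathbf R^3$, because extension by zero preserves non-negative subsolutions and all jumps in time are downward. We write $p=G_\lambda g$ when $V=0$, and set
$$E_{\lambda,i}(g)=\langle g,G_\lambda g\rangle+\tau_i\|g\|^2.$$

Doubling the diffusivity at most doubles this energy:
$$E_{2\lambda,i}(g)\le2E_{\lambda,i}(g).\tag{17}$$
To see this, let $p=G_\lambda g$ and $q=G_{2\lambda}^*g$. The function $q$ solves the time-reversed staircase problem, and $\int pq\,dx$ has no jumps. Integrating its time derivative gives $\langle g,q\rangle=\langle g,p\rangle-\lambda\langle\nabla p,\nabla q\rangle$. By (16), the last term is at most $\frac12\langle g,p\rangle+\frac14\langle g,q\rangle$ in absolute value. This proves (17).

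**Lemma 4.** *Suppose $\sqrt\lambda\,\gamma_i\le1$ and $2\omega_i\le\varrho$. Let $g\in L^2(\mathbf R^3)$ be non-negative and vanish on $\{d<\omega_i\}$. Call $j>i$ admissible if $\epsilon<\omega_j<\sqrt{\lambda\tau_i}/7$.*

*For each admissible $j$ there are non-negative functions $g_j\in L^2(\mathbf R^3)$ and $w_j\in\mathcal V$ with the following properties. Both vanish on $\{d<3\omega_j\}$, $g_j$ also vanishes on $\{d>7\omega_j\}$, and*
$$\partial_tw_j-\lambda\Delta w_j=g-g_j\ \text{ in }\mathbf R^3,\qquad\lambda\|\nabla w_j\|^2\le E_{\lambda,i}(g).\tag{18}$$
*Moreover, with an absolute constant $C_0$,*
$$\sum_{j\ \mathrm{admissible}}\sqrt\lambda\,\gamma_j\,E_{\lambda,j}(g_j)^2\le C_0\,E_{\lambda,i}(g)^2.\tag{19}$$

*Proof (of Lemma 4).* Taking $\tau_i$ as unit of time and $\sqrt{\lambda\tau_i}$ as unit of length, we reduce to $\lambda=1$ and $i=0$. Then $\varrho\ge2$, $g=0$ on $\{d<1\}$, $\omega_j\ge r_j$, and $\ell:=7\omega_j<1$. Write $p=G_1g$ and $E=E_{1,0}(g)$.

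*Step 1: construction.* Mollify the indicator of $\{d>5\omega_j\}$ at scale $\omega_j$ in space and $\tau_j$ in time. This gives a smooth function $0\le\eta\le1$ with
$$\eta=0\ \text{ on }\{d\le3\omega_j\},\qquad\eta=1\ \text{ on }\{d>\ell\},\qquad|\eta_t|+|\nabla\eta|^2+|\Delta\eta|\le C/\tau_j.$$
For $0<\theta<1$ put $Z=(\theta+(1-\theta)\eta)^{-2}\ge1$. For an absolute constant $B$,
$$|Z_t+\Delta Z|\le VZ,\qquad\text{where }V=B\tau_j^{-1}Z\,\mathbf 1_{\{d\le\ell\}}.$$
Let $w$ solve (15) with this potential, and put $\sigma=Vw$. Then $w=p-G_1\sigma$ and $0\le w\le p$.

We use a weighted estimate of Agmon type. Multiply the equation by $(Z-1)w$. The source drops out, and the jumps in time have the favourable sign. We get
$$\iint V(Z-1)w^2\le\tfrac12\iint(Z_t+\Delta Z)w^2\le\tfrac12\iint VZw^2.$$
Hence, using also (16),
$$\tau_j\|\sigma\|^2=B\iint VZw^2\le2B\langle\sigma,w\rangle\le2B\min\{E,\langle\sigma,p\rangle\}.$$

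Let $g_j$ and $w_j$ be weak limits of $\sigma$ and $w$ as $\theta\to0$. On $\{d<3\omega_j\}$ we have $w=\theta^2\tau_j\sigma/B$, so $w_j=0$ there. The equation in each cylinder shows that $g_j=0$ there too. Thus the equation in (18) holds on the open sets $\{d>3\epsilon\}$ and $\{d<3\omega_j\}$, which cover $\mathbf R^3$. The gradient bound follows from (16). Since $G_1g_j=p-w_j\le p$, we also have
$$\tau_j\|g_j\|^2\le CE,\qquad E_{1,j}(g_j)\le C\langle g_j,p\rangle.\tag{20}$$

*Step 2: proof of (19).* Apply Proposition 1(i) to the pair $(w_j,g)$, for which $\mu=g_j$. Together with (20), it gives
$$\|A_k^*g_j\|=\|A_kg_j\|\le\frac{C\sqrt E}{\max(r_k,r_j)}.\tag{21}$$

Next apply Proposition 1(ii) to the pair $(p,g)$, which does not depend on $j$. The functions $A_nP_{\tau_n}p$ converge to $p$ in $L^2$. They converge to zero at every point of $\{d=0\}$, because $p$ vanishes near that set. By (13) and the properties of $\delta_\ell$,
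$$p\le\sum_kA_k\delta_\ell F_k\quad\text{a.e. on }\{d\le\ell\}.$$
Integrating against $g_j$ and using (21), we find
$$\langle g_j,p\rangle\le C\sqrt E\sum_k\frac{\sqrt{\ell r_k\varepsilon_k}}{\max(r_k,r_j)}\le C\sqrt{E/\gamma_j}\,\sum_k2^{-|j-k|/4}\sqrt{\varepsilon_k}.$$
By Young's inequality, $\sum_j\gamma_j\langle g_j,p\rangle^2\le CE\sum_k\varepsilon_k\le CE^2$. With (20), this is (19). $\square$

### 4.2 Holes of diameter bounded below

*Proof (of Proposition 2 under (A)).* Let $g\in C_c^\infty(Q)$ be non-negative. We show that $\langle u,g\rangle=0$.

Choose $i_0$ so that $2\omega_{i_0}\le\varrho$ and $g=0$ on $\{d<\omega_{i_0}\}$. Let $\Lambda$ be large enough that $\beta:=4\sqrt{C_0/\Lambda}\le1/2$. By (5) there is an index $I$ with
$$\sum_{i_0<j\le I}\gamma_j>4(\Lambda+18).\tag{22}$$
Fix $\epsilon<\omega_I$. We construct indices $i_n$ and sources $g^n$, starting from $g^0=g$. At step $n$ we use the diffusivity $2^n$, and we write $E_n=E_{2^n,i_n}(g^n)$.

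If $2^{n/2}\gamma_{i_n}>1$, we stop. This does not happen for $n=0$. Otherwise each term $2^{n/2}\gamma_j$ with $j>i_n$ is at most $1$, so we can choose $i'$ with
$$\Lambda+17\le\sum_{i_n<j\le i'}2^{n/2}\gamma_j\le\Lambda+18.\tag{23}$$
The upper bounds in (23) for this and the preceding steps give
$$\sum_{i_0<j\le i'}\gamma_j\le(\Lambda+18)\sum_{m\ge0}2^{-m/2}.$$
So $i'<I$ by (22), and $\omega_j>\epsilon$ for all $j\le i'$.

A non-admissible $j$ in (23) therefore satisfies $7\omega_j\ge2^{n/2}r_{i_n}$. Such indices contribute at most $7\sum_{m\ge1}2^{-m/2}<17$. By Lemma 4 applied to $g^n$, some admissible $j\le i'$ has
$$E_{2^n,j}(g_j)\le\tfrac14\beta E_n.$$
Set $i_{n+1}=j$, $g^{n+1}=g_j$ and $w^n=w_j$. By (17),
$$2^nE_n\le\beta^nE_0\tag{24}$$
at every step. The indices increase and stay below $I$, so the construction stops at some $n_*\ge1$.

By interior estimates, $u$ and its derivatives are square integrable on every set $\{d>c\}$ with $c>0$. We may thus test (18) with $u$. For $n<n_*$ this gives
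$$|\langle u,g^n-g^{n+1}\rangle|=(2^n-1)\,|\langle\nabla u,\nabla w^n\rangle|\le\sqrt{2^nE_n}\,\|\nabla u\|,$$
and the left side is zero for $n=0$. For $n=n_*$, (14) and the stopping rule give
$$|\langle u,g^n\rangle|\le56\,\omega_{i_n}\|\nabla u\|\,\|g^n\|\le56\,\gamma_{i_n}^{-1}\sqrt{E_n}\,\|\nabla u\|\le56\sqrt{2^nE_n}\,\|\nabla u\|.$$
Adding these estimates and using (24),
$$|\langle u,g\rangle|\le56\,\|\nabla u\|\sqrt{E_0}\,\sum_{n\ge1}\beta^{n/2}.$$
By (16) and Poincaré's inequality in $\mathcal C$, $E_0$ is bounded independently of $\epsilon$ and $\Lambda$. Letting $\Lambda\to\infty$ concludes the proof. $\square$

### 4.3 Holes that may shrink to points

Now (13) is not available. We use two known results.

The first is due to Le Gall [9]. If $c:[0,\infty)\to\mathbf R^2$ is Hölder continuous of exponent $1/2$, then planar Brownian motion $X$, from any starting point, almost surely satisfies $X_t\ne c(t)$ for all $t>0$.

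The second is Ancona's inequality [1]: $\int v^2/d_U^2\le16\int|\nabla v|^2$ for $v\in H_0^1(U)$, if $U\ne\mathbf R^2$ is simply connected. It implies that, for a closed connected set $F$ with more than one point, $v\in H_0^1(\mathbf R^2\setminus F)$ and $A\ge1$,
$$\int_{\{0<\operatorname{dist}(x,F)\le A\operatorname{diam}F\}}\frac{v^2}{\operatorname{dist}(x,F)^2}\,dx\le C_A\int|\nabla v|^2\,dx.\tag{25}$$
For unbounded $F$ this is immediate. For bounded $F$, take two points of $F$ realizing its diameter. Apply Ancona's inequality after an inversion centred at each of them, and use at each $x$ the more distant centre.

*Proof (of Proposition 2 under (B)).* Let $X$ be Brownian motion with generator $\Delta$. Start it at a time $t_0$ with the uniform law on a closed disc contained in $\Omega(t_0)$. Let $\zeta$ be the first time with $X_\zeta\in K(\zeta)$, which is almost surely finite. The laws of the $X_s$ have uniformly bounded densities. Hence the local martingale $U_s=u(X_s,s)$, $s<\zeta$, has integrable quadratic variation, and it converges almost surely and in $L^2$ as $s\uparrow\zeta$. It suffices to show that the limit is zero, since then $U_{t_0}=0$.

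We first check that $X_\zeta$ is almost surely not isolated in $K(\zeta)$. For a rational point $q$ and a rational $r>0$, consider the times at which $K(t)\cap B(q,4r)$ is a single point $c(t)\in B(q,r)$. For two such times,
$$|c(t)-c(s)|=\operatorname{dist}(c(t),K(s))\le L|t-s|^{1/2}.$$
So $c$ extends to a Hölder curve of exponent $1/2$. These countably many curves cover all isolated points, and Le Gall's theorem applies.

Put $A=3N+2$. For $(x,t)\in Q$, let $W(x,t)$ be the largest value of $\operatorname{dist}(x,F)^{-2}$ over the components $F$ of $K(t)$ with $\operatorname{dist}(x,F)\le A\operatorname{diam}F$. The function $W$ is upper semicontinuous, and $\iint_QWu^2<\infty$ by (25). Therefore
$$\int_{t_0}^\zeta W(X_s,s)\,U_s^2\,ds<\infty\quad\text{almost surely}.\tag{26}$$

Let $\sigma=\zeta-s$ be small and $\ell=3\sqrt{\sigma\log(1/\sigma)}$. Then $\ell\ge L\sqrt\sigma$, and $\ell\ge|X_s-X_\zeta|$ by Lévy's modulus of continuity. The component of $K(\zeta)$ containing $X_\zeta$ is not a point. So it has points at distances $0,3\ell,\dots,3N\ell$ from $X_\zeta$. Each of them is within $\ell$ of a point of $K(s)$.

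Two of these $N+1$ points of $K(s)$ belong to the same component. That component has diameter at least $\ell$ and lies within $A\ell$ of $X_s$. Thus $W(X_s,s)\ge(A\ell)^{-2}$, which is not integrable at $\sigma=0$. By (26), $U_s\to0$. $\square$

### 4.4 The energy identity

**Theorem 1.** *Assume (A) or (B). Every $\Omega\in\mathcal M$ has exactly one weak solution $u=u_\Omega$. It belongs to $C([0,T];L^2(\mathcal C))$. For every $t$, $u(t)$ vanishes a.e. outside $\Omega(t)$ and*
$$\tfrac12\|u(t)\|_{L^2}^2+\int_0^t\!\!\int|\nabla u|^2=\tfrac12\|\psi_0\|_{L^2}^2+\int_0^t\!\!\int fu.\tag{27}$$

*Proof (of Theorem 1).* First, $C_c^\infty(Q)$ is dense in $\mathcal V$. Indeed, let $v\in\mathcal V$ be orthogonal to it, and let $\phi\in C_c^\infty(\mathcal C)$. The set of times with $\operatorname{supp}\phi\subset\Omega(t)$ is open, and $(\nabla v(t),\nabla\phi)=0$ for almost all of them. Let $\phi$ run through a countable family containing a dense subset of $H^1_0(U)$ for every finite union $U\subset\mathcal C$ of rational discs. We get $v(t)=0$ for a.e. $t$.

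We now follow the usual argument for skew-symmetric operators. Let $\mathcal W$ be the space of $v\in\mathcal V$ whose distributional derivative $v_t$ in $Q$ belongs to $\mathcal V'$, with the graph norm. Let $\mathcal W_0$ be the closure of $C_c^\infty(Q)$ in $\mathcal W$. For test functions $\langle\varphi_t,\varphi\rangle=0$, so
$$\|\varphi_t-\Delta\varphi\|_{\mathcal V'}^2=\|\varphi_t\|_{\mathcal V'}^2+\|\varphi\|_{\mathcal V}^2.$$
Thus $\partial_t-\Delta$ maps $\mathcal W_0$ isometrically into $\mathcal V'$. It is onto by the first assertion of Proposition 2, and injective on $\mathcal W$ by the second. Hence $\mathcal W=\mathcal W_0$.

For test functions, $\|v(t)\|_{L^2}^2=2\langle v_t,\mathbf 1_{(-\infty,t)}v\rangle$. By density, every $v\in\mathcal W$ is continuous with values in $L^2(\mathcal C)$, satisfies this identity, and vanishes a.e. outside $\Omega(t)$ at each time.

Finally, let $u$ be a weak solution. Reflect it evenly at $0$ and $T$. Multiply by a smooth function of $t$ that equals $1$ on $[0,T]$ and is supported in $(-T,2T)$. By (2), the result lies in $\mathcal W$ and equals $\psi_0$ at $t=0$. This gives (27), and uniqueness follows by linearity. Existence was noted in Remark 1. $\square$

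## 5 Convergence of discrete optimal motions

With (27) available, we can follow the strategy of [6] and [7].

**Theorem 2.** *Assume (A) or (B).*

*(a) The map $\Omega\mapsto u_\Omega$ is continuous from $\mathcal M$ to $L^2(0,T;H_0^1(\mathcal C))$, and problem (3) has a solution.*

*(b) If discrete motions converge to $\Omega$ as $h,\Delta t\to0$, then $u_{h,\Delta t}\to u_\Omega$ strongly in $L^2(0,T;H_0^1(\mathcal C))$.*

*(c) $\mathcal I_h^{\Delta t}\to\mathcal I$ as $h,\Delta t\to0$. Every corresponding sequence of discrete minimizers has accumulation points, and all of them solve (3).*

*No relation between $h$ and $\Delta t$ is required.*

*Proof (of Theorem 2).* Let $u_n$ be the states of a sequence of motions, or of discrete motions, converging to $\Omega$. By Lemma 3 and Theorem 1, $u_n\rightharpoonup u=u_\Omega$. Any weak limit $y$ of $u_n(T)$ equals $u(T)$ on $\Omega(T)$, so $\|y\|_{L^2}\ge\|u(T)\|_{L^2}$. Comparing (6) with (27), we obtain
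$$\limsup_n\int_0^T\!\!\int|\nabla u_n|^2\le\int_0^T\!\!\int|\nabla u|^2.$$
The convergence is therefore strong. This proves (b), and also (a), since $\mathcal M$ is compact.

By Lemma 2, every $\Omega\in\mathcal M$ is a limit of discrete motions. So (b) gives $\limsup\mathcal I_h^{\Delta t}\le\mathcal I$. By the same lemma, any sequence of discrete minimizers has a convergent subsequence. If its limit is $\Omega^*$, then (b) gives $\mathcal I_h^{\Delta t}\to J(\Omega^*)\ge\mathcal I$ along it. This proves (c). $\square$

## 6 Necessity of the integral condition

We construct a grid of slits that refines until it fills a square at a single instant, and then withdraws. When (5) fails, this can happen so quickly that most of the heat survives.

Motions that are Lipschitz in time satisfy (B) for some $L$. Their states are therefore well defined, and Theorems 1 and 2(b) apply to them.

**Theorem 3.** *Suppose that (5) fails, and let $N\ge1$ and $\varrho\ge0$ be arbitrary. There are a square $\Omega_0\subset\mathcal C$ and a motion $\widehat\Omega\in\mathcal M$ with values in $\mathcal O^1$ such that, for $f=0$ and $\psi_0=\mathbf 1_{\Omega_0}$:*

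*(a) $\widehat\Omega$ has two distinct weak solutions. Each is the weak limit of the states of a sequence of Lipschitz motions in $\mathcal M$ converging to $\widehat\Omega$.*

*(b) Each is also the weak limit of the finite element states of discrete motions converging to $\widehat\Omega$, with $h,\Delta t\to0$.*

*(c) Whichever weak solution is assigned to each motion, there is a continuous $\Phi$ for which (3) has no solution.*

*Proof (of Theorem 3).* Choose a small $t_0\le T/2$ and a square $\Omega_0\subset\mathcal C$ of side $\omega(t_0)/2$. Parabolic rescaling preserves $\int dt/(\sqrt t\,\omega)$, so we may assume $\Omega_0=(0,1)^2$ and $\omega(t_0)=2$.

Define $t_k$ by $\omega(t_k)=2^{1-k}$. Since $\sum_k2^k\mathbf 1_{\{t\le t_k\}}\le4/\omega(t)$,
$$\alpha:=\sum_{k\ge0}2^k\sqrt{t_k}\le2\int_0^{t_0}\frac{dt}{\sqrt t\,\omega(t)}.$$
Thus $\alpha$ is as small as we wish if the original $t_0$ is small enough.

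Let $\Gamma_k$ be the set of points of $[0,1]^2$ having a coordinate in $2^{-k}\mathbf Z$. Put $Y_0=[0,1]^2$, $Y_\rho=\Gamma_0$ for $\rho\ge1$, and
$$Y_\rho=\{x\in\Gamma_{k+1}:\operatorname{dist}(x,\Gamma_k)\le2^{-k}-\rho\}\qquad\text{for }2^{-k-1}\le\rho\le2^{-k}.$$
As $\rho$ decreases, slits grow at unit speed from the midpoints of the edges of $\Gamma_k$ until they complete $\Gamma_{k+1}$. Each $Y_\rho$ is connected, and $\rho\mapsto Y_\rho$ is $1$-Lipschitz for the Hausdorff distance.

With $\rho(t)=\omega(|t-t_0|)$, define
$$\widehat\Omega(t)=\Omega_0\setminus Y_{\rho(t)},\qquad\Omega_n(t)=\Omega_0\setminus Y_{\max(\rho(t),2^{-n})},\qquad\Omega_n'(t)=\Omega_0\setminus Y_{(\rho(t)-2^{-n})_+}.$$
These motions belong to $\mathcal M$, since $\omega$ is subadditive. The motions $\Omega_n$ and $\Omega_n'$ are Lipschitz and converge to $\widehat\Omega$. Let $u_n$ and $u_n'$ be their states.

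The set $\Omega_n'(t_0)$ is empty. By (27), $u_n'(t)=0$ for $t\ge t_0$.

On the other hand, $0\le u_n\le1$ by Remark 1, and $\iint|\nabla u_n|^2\le1/2$. Let $\chi$ equal $1$ on $[0,2]$, vanish on $[3,\infty)$, and be affine in between. On $\Omega_0\times[0,2t_0]$ put
$$\theta_k=\chi\Big(\frac{\operatorname{dist}(x,\Gamma_k)}{\sqrt{t_k}}\Big)\,\chi\Big(\frac{|t-t_0|}{t_k}\Big),\qquad\Psi=1-\max_{0\le k\le n}\theta_k.$$
For $k\ge1$, a point of $\Gamma_k\setminus\Gamma_{k-1}$ can lie outside $\Omega_n(t)$ only if $k\le n$ and $|t-t_0|<t_k$. Hence the Lipschitz function $\Psi$ vanishes near the complement of the moving domain, and it is a legitimate test function.

The spatial support of $\theta_k$ has area at most $C2^k\sqrt{t_k}$. Therefore
$$\int\Psi(0)\,dx\ge1-C\alpha,\qquad\iint\big(|\Psi_t|+|\nabla\Psi|^2\big)\le C\alpha.$$
For $t\le2t_0$ and small $\alpha$, it follows that
$$\int u_n(t)\ge\int u_n(t)\Psi(t)=\int\Psi(0)+\int_0^t\!\!\int(u_n\Psi_t-\nabla u_n\cdot\nabla\Psi)\ge1-C\alpha-C\sqrt\alpha\ge\tfrac12.$$

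Put $H(v)=\int_{t_0}^{2t_0}\!\int v\,dx\,dt$. By Lemma 3, subsequences of $u_n$ and $u_n'$ converge weakly to weak solutions $u$ and $u'$ for $\widehat\Omega$. They satisfy $H(u)\ge t_0/2$ and $H(u')=0$. This proves (a).

Assertion (b) follows by a diagonal argument. Discretize each $\Omega_n$ and $\Omega_n'$ as in Lemma 2, and apply Theorem 2(b) to these Lipschitz motions.

For (c), let $\widehat u$ be the solution assigned to $\widehat\Omega$, and let $\widehat d$ be the distance function of $\widehat\Omega$. Choose $z\in\{u,u'\}$ with $H(z)\ne H(\widehat u)$, and set
$$\Phi(d,v)=\|d-\widehat d\,\|_\infty+|H(v)-H(z)|.$$
By (a), the infimum of $J$ is zero. It could be attained only at $\widehat\Omega$, where $J>0$. $\square$

## 7 Conclusions

We have determined how fast a planar domain may move without losing the properties on which parabolic optimal design and its finite element approximation rest. For domains without holes, or with holes of diameter bounded below, and for moduli with $\omega(t)/\sqrt t$ non-increasing, the exact condition is (5). It allows motions rougher than the parabolic scaling by a full logarithm, and it requires no regularity of the boundary.

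In the whole class $\mathcal O^N$, the theory holds for Hölder exponent $1/2$, with any constant, and fails for every smaller exponent. We do not claim that (5) suffices in that class when $N\ge2$. Holes may then be moving points, and the problem involves the polar curves of Brownian motion studied in [8] and [9].
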